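# Exponential and power cone programs of fixed dimension can be solved in $O((\log\log 1/\epsilon)^2)$ Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract** A homogeneous interior-point algorithm is presented for conic programs over products of linear, second-order, semidefinite, exponential and one-sided power cones. It reduces the residuals and the complementarity gap by a factor $\epsilon$ in at most $C(\log\log(1/\epsilon))^2$ Newton steps, where $C$ depends only on the number of variables. Feasibility, strict complementarity and nondegeneracy are not assumed, no condition number enters, and the bound $O(\sqrt\nu\log(1/\epsilon))$ is retained. The algorithm has two layers. The inner one predicts the central path from a fitted linear recurrence, and needs $O(\log\log(1/\epsilon))$ steps for a fixed barrier of a tame class. The exponential cone lies outside this class. The outer layer therefore replaces the logarithm by tame models, and finds a correct model in $O(\log\log(1/\epsilon))$ rounds of reweighting. The analysis is in exact real arithmetic, and the constant $C$ is not explicit.

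## 1 Introduction

We study the primal–dual pair

$$
\text{PRIMAL}\ \begin{cases}\min_x & c^Tx\\ \text{s.t.} & Ax=b\\ & x\in\mathcal K\end{cases}
\qquad
\text{DUAL}\ \begin{cases}\max_{y,s} & b^Ty\\ \text{s.t.} & A^Ty+s=c\\ & s\in\mathcal K^*\end{cases}
\tag{PD}
$$

in which $A\in\mathbb R^{m\times n}$ has rank $m$, and the proper cone $\mathcal K\subset\mathbb R^n$ has a logarithmically homogeneous self-concordant barrier (LHSCB) $F$ with parameter $\nu$. Our subject is how the number of Newton steps depends on the accuracy $\epsilon$.

Skajaa and Ye [22] solve a homogeneous model of (PD) in $O(\sqrt\nu\log(1/\epsilon))$ iterations using only the primal barrier. Two of their proofs were repaired in [19]. Their method and its successors [6,7,18] made the exponential and power cones practical. They also built a Runge–Kutta predictor from the differential equation of the central path, and reported that the last iterations appeared to converge superlinearly. This raises the question of whether the work on a nonsymmetric problem must grow in proportion to the number of digits requested.

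For linear programming it need not, since the number of steps can be bounded in terms of $A$ alone [24]. Superlinear convergence is known for degenerate linear complementarity problems [23] and for strictly complementary semidefinite programs [12]. Nesterov and Tunçel [17] obtain it for barriers of negative curvature, assuming a sharp dual optimum and a boundedness condition. For degenerate semidefinite programs, recent work [1,15] builds on the expansion of the central path in fractional powers of the path parameter $\mu$. Such local results have constants that depend on the instance. In fixed dimension, algebraic elimination also gives a $\log\log(1/\epsilon)$ dependence [20], but only for semialgebraic problems.

The exponential cone is not semialgebraic, and its error bounds can fail to be Hölderian [11]. Nor can its central paths always be expanded in powers of $\mu$. For example, minimizing $x_3$ subject to $x_1=0$, $x_2=1$ with the usual barrier gives

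$$x_3(\mu)=\mu\Big(2-\frac1{\log(1/x_3(\mu))}\Big).$$

We know of no published $o(\log(1/\epsilon))$ bound for exponential cone programs without regularity assumptions.

We prove a bound of $C(\log\log(1/\epsilon))^2$ Newton steps (Theorem 2 and Corollary 1). Relative to [22], the result has the following features.

1. In fixed dimension, the number of steps is polylogarithmic in the number of digits.
2. The constant is independent of $A$, $b$, $c$ and the starting point. Degenerate, infeasible and ill-posed problems are included, with accuracy measured in the homogeneous model as in [22].
3. Only primal barriers are used, and the Newton systems keep their size and sparsity.

The constant $C$ comes from a finiteness theorem and may grow very quickly with $n$. The result therefore concerns the dependence on $\epsilon$ and on the data. It does not improve the factor $\sqrt\nu$.

Several ingredients are borrowed. Fitting a linear recurrence to a vector sequence is the idea behind minimal polynomial extrapolation [3] and its regularized form [21]. O-minimality was applied to central paths in [10]. The reweighting is that of Clarkson [5], with deterministic nets as in [2]. Gaussian quadrature approximations of the logarithm were used in conic optimization in [9], and Lemma 5 is an instance of the compatibility calculus of [4,16]. What we add is a uniform recurrence for central paths (Lemma 3), and a way to locate a central point by changing the barrier (Lemmas 7 and 8).

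Section 2 fixes the homogeneous model. Section 3 treats tame barriers, and Sect. 4 treats the exponential and power cones. Section 5 discusses the remaining costs, and Sect. 6 concludes. The results are stated in the main text and proved in the appendices.

## 2 Homogeneous and self-dual model

### 2.1 Notation

Put $u=(x;\tau)$, $v=(s;\kappa)$, $z=(u;y;v)$ and $d=n+1\ge2$. The cone $\mathcal C=\mathcal K\times\mathbb R_+$ has the LHSCB $F(x)-\log\tau$, with parameter $\bar\nu=\nu+1$, gradient $g$ and Hessian $H$. The local norms are $\|a\|_u=\|H(u)^{1/2}a\|$ and $\|a\|_u^*=\|H(u)^{-1/2}a\|$. Define

$$
G=\begin{pmatrix}0&A&-b\\-A^T&0&c\\ b^T&-c^T&0\end{pmatrix},\qquad R(z)=G(y;u)-(0;v),\qquad \mu(z)=\frac{u^Tv}{\bar\nu}.
$$

The homogeneous model asks for $R(z)=0$ with $u\in\mathcal C$ and $v\in\mathcal C^*$. Since $G$ is skew-symmetric,

$$R(z)=R(z')\ \Longrightarrow\ (u-u')^T(v-v')=0. \tag{1}$$

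### 2.2 The central path

Choose any $u^0\in\mathcal C^\circ$, and set $z^0=(u^0;0;-g(u^0))$ and $r^0=R(z^0)$. The central path is given by

$$R(z)=\mu r^0,\qquad v=-\mu g(u),\qquad u\in\mathcal C^\circ. \tag{2}$$

**Lemma 1** *For each $\mu\in(0,1]$, system (2) has a unique solution $z(\mu)$. It is continuously differentiable in $\mu$, and $\|\mu u'(\mu)\|_{u(\mu)}\le\sqrt{\bar\nu}$.*

*Proof* See Appendix 2.

We measure time in short steps. Let $h=1/(20\sqrt{\bar\nu})$, and for $t\geq0$ write

$$\mu_t=e^{-ht},\qquad u_t=u(\mu_t),\qquad \|\cdot\|_t=\|\cdot\|_{u_t},\qquad e_t(u)=\|u-u_t\|_t .$$

The curve $u_t$ has speed at most $1/20$ in the local norm. By (B5) in Appendix 1,

$$\|a\|_{t'}\le e^{|t'-t|/20}\|a\|_t. \tag{3}$$

Throughout, $0<\epsilon\le e^{-e}$ and $T=\lceil h^{-1}\log(1/\epsilon)\rceil$. We call $z$ an *$\epsilon$-solution* if $u$ and $v$ are interior points and, for some $\mu\in(0,\epsilon]$,

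$$R(z)=\mu r^0,\qquad \mu/2\le\mu(z)\le\mu,\qquad \|v+\mu(z)g(u)\|_u^*\le\mu(z)/6. \tag{4}$$

This includes both the accuracy and the centrality that are guaranteed in [22].

If (PD) has an optimal pair with zero gap, then $\tau$ is bounded away from zero on all $\epsilon$-solutions (Appendix 2). In that case $(x,y,s)/\tau$ has residuals and gap $O(\epsilon)$, with a constant depending on the instance. See [13] for the interpretation of the other cases.

### 2.3 The Newton step

A *Newton step* from $u\in\mathcal C^\circ$ with target $t$ solves the linear system

$$R(z^+)=\mu_tr^0,\qquad v^+=-\mu_t\big(g(u)+H(u)(u^+-u)\big). \tag{5}$$

We write $N_t(u)=u^+$ and $\lambda_t(u)=\|u^+-u\|_u$. An attempt from a point outside $\mathcal C^\circ$ is also counted as a step.

**Lemma 2** *System (5) is nonsingular, and the following hold.*

1. *If $e_t(u)\le1/8$, then $u\in\mathcal C^\circ$, $\lambda_t(u)\le2e_t(u)$ and $e_t(N_t(u))\le2e_t(u)^2$.*
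2. *If $u\in\mathcal C^\circ$ and $\lambda_t(u)\le1/8$, then $e_t(N_t(u))\le2\lambda_t(u)^2$, and $z^+$ is an interior point satisfying (4) with $\mu=\mu_t$.*
3. *If $e_t(u)\le1/32$, then $e_{t+1}(N_{t+1}(u))\le1/32$.*

*Proof* See Appendix 2.

To obtain an $\epsilon$-solution it is thus enough to find $w$ with $e_T(w)\le1/32$.

## 3 Path following for tame barriers

### 3.1 Tame barriers

By *definable* we mean definable in $\mathbb R_{\rm an}^{\mathbb R}$. The definable sets are those described by first-order formulas built from polynomials, real powers with fixed exponents, and analytic functions restricted to compact boxes. This structure is o-minimal and polynomially bounded [14]. We use four consequences [8].

- A definable subset of $\mathbb R$ is a finite union of points and intervals, and a definable function of one variable is piecewise $C^2$.
- In a definable family of finite sets, the cardinalities are bounded.
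- A definable family of nonempty sets has a definable selection.
- A definable function $f:(1,\infty)\to\mathbb R$ satisfies $|f(\xi)|\le\xi^M$ for some $M$ and all large $\xi$.

A family of LHSCBs $F_\theta$ for cones $\mathcal K_\theta\subset\mathbb R^n$, with a common parameter $\nu$, is *tame* if the set $\{(\theta,x,\nabla F_\theta(x)):x\in\mathcal K_\theta^\circ\}$ is definable. A single barrier is tame if it forms such a family.

Barriers with rational gradient are tame. These include the usual ones for the orthant and for the second-order, semidefinite and doubly nonnegative cones. The power cone barrier used in [22] is tame for each fixed exponent. The exponential cone barrier is not tame.

### 3.2 Prediction

For a polynomial $q(\zeta)=\sum_jq_j\zeta^j$, let $|q|_1$ and $|q|_2$ be the norms of its coefficient vector. With $S$ denoting the forward shift, write $(q(S)w)_i=\sum_jq_jw_{i+j}$. Put $\Gamma=2^{8d}$.

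The next lemma says that, away from boundedly many times, the central path almost satisfies a linear recurrence.

**Lemma 3** *For every tame family there is a constant $M\geq1$ with the following property. For each barrier in the family and all $A,b,c,u^0$, there is a set $B\subset[0,\infty)$ with $0\in B$ and $|B|\le M$ such that, for each integer $k\ge d^2$ and each $t$ with $\operatorname{dist}(t,B)\ge Mk$, some monic polynomial $\pi$ of degree $d$ satisfies*

$$|\pi|_1\le9^d,\qquad \|(\pi(S)u)_{t+i}\|_t\le\Gamma^{-4k}\quad(i=0,\dots,2k). \tag{6}$$

*Proof* See Appendix 3.

The algorithm knows neither $B$ nor $\pi$. It stores approximations $w_0,\dots,w_{2d-1}$ of $u_t,\dots,u_{t+2d-1}$. To jump ahead by $k$, it finds the monic polynomial $q$ of degree $d$ that minimizes

$$\sum_{i=0}^{d-1}\|(q(S)w)_i\|_{w_0}^2+\Gamma^{-8k}|q|_2^2 . \tag{7}$$

This is a linear least squares problem. The predicted points are defined by

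$$\hat w_i=w_i\quad(i<d),\qquad (q(S)\hat w)_i=0\quad(i\ge0).$$

We say that *level $k$ passes* if

$$\hat w_i\in\mathcal C^\circ\quad\text{and}\quad\lambda_{t+i}(\hat w_i)\le\Gamma^{-k}\qquad(i=k,\dots,k+2d-1).$$

**Lemma 4** *Let $k\ge d^2$ and suppose $e_{t+i}(w_i)\le\Gamma^{-5k}$ for $i<2d$. If some monic $\pi$ of degree $d$ satisfies (6), then level $k$ passes.*

*Proof* See Appendix 3.

### 3.3 Convergence and complexity

---

**Algorithm 1** Path following by fitted recurrences

**Require:** An LHSCB, an interior point $u^0$ and an integer $T\geq1$.

Set $t:=0$ and $w_0:=u^0$, and do a *Walk*.

**Repeat**

- *Prediction.* Try the levels $k'=2k,k,k/2,\dots,d^2$ in this order, omitting those with $t+k'>T$, until one passes.
- *Correction.* If $k'$ passes, apply $N_{t+k'+i}$ four times to $\hat w_{k'+i}$ and call the result $w_i$, for each $i<2d$. Set $t:=t+k'$ and $k:=k'$. If no level passes, do a *Walk*.

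*Walk.* Starting from $w_0$, apply $N_{t+1},N_{t+2},\dots,N_{t+d^2+2d-1}$ in turn. As soon as the current index is $T$, possibly before the first step, **return** the current point. Otherwise refine each of the last $2d$ points by $\lceil\log_2(20d^3)\rceil$ Newton steps with its own target, and call the results $w_0,\dots,w_{2d-1}$. Set $t:=t+d^2$ and $k:=d^2$.

---

**Theorem 1** *For every LHSCB, Algorithm 1 returns a point $w$ with $e_T(w)\le1/32$ after $O(T)=O(\sqrt\nu\log(1/\epsilon))$ Newton steps, with an absolute implied constant. If the barrier belongs to a tame family, it also takes at most $C_1\log(2T)$ steps, where $C_1$ depends only on the family.*

*Proof* See Appendix 4.

A fixed tame barrier therefore needs $O(\log\log(1/\epsilon))$ steps, uniformly in the data. The uniformity over a whole family is what the next section uses.

## 4 Homogeneous algorithm for exponential and power cones

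### 4.1 A class of three-dimensional cones

Call a $C^3$ function $\varphi$ on $(0,\infty)$ *admissible* if

$$\varphi''(\rho)<0,\qquad 0\le\rho\,\varphi'''(\rho)\le-3\varphi''(\rho)\qquad(\rho>0).$$

For such a function define

$$\mathcal K_\varphi=\operatorname{closure}\{x\in\mathbb R^3:\ x_2,x_3>0,\ x_1<x_3\varphi(x_2/x_3)\},$$

$$F_\varphi(x)=-\log\big(x_3\varphi(x_2/x_3)-x_1\big)-\log x_2-\log x_3 .$$

**Lemma 5** *If $\varphi$ is admissible, then $\mathcal K_\varphi$ is proper and $F_\varphi$ is an LHSCB for it with parameter 3. Moreover, $a^T\nabla^2F_\varphi(x)a\ge(a_2/x_2)^2+(a_3/x_3)^2$.*

*Proof* See Appendix 5.

The functions

$$\varphi_0(\rho)=\log\rho,\qquad\varphi_\alpha(\rho)=(\rho^\alpha-1)/\alpha\quad(0<\alpha<1)$$

are admissible. The first gives the exponential cone with its usual barrier. The others give the *one-sided power cones* $\alpha x_1+x_3\le x_2^\alpha x_3^{1-\alpha}$. A two-sided constraint $|\xi|\le x_2^\alpha x_3^{1-\alpha}$ is obtained by adding the inequalities $\pm\xi\le\alpha x_1+x_3$.

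In the rest of this section,

$$\mathcal K=\mathcal K_0\times\prod_{i=1}^p\mathcal K_{\varphi_{\alpha_i}},\qquad F=F_0+\sum_{i=1}^pF_{\varphi_{\alpha_i}}, \tag{8}$$

where $p\ge1$, $\alpha_i\in[0,1)$, and $F_0$ is a tame barrier for $\mathcal K_0$. The factor $\mathcal K_0$ may be absent.

### 4.2 Model barriers

The logarithm is definable on an interval whose endpoints have bounded ratio. Longer intervals are bridged by rational functions. For $0<\beta<1$ let

$$f_\beta(\rho)=\frac{\rho-1}{1+\beta(\rho-1)}.$$

**Lemma 6** *For $\alpha\in[0,1)$ and $L\ge1$, there is a positive combination $\Lambda_{\alpha,L}$ of four functions $f_\beta$ whose value and first three derivatives agree with those of $\varphi_\alpha$ at $1$ and at $L$. It is admissible.*

*Proof* See Appendix 5.

Let $\rho_i(u)$ be the ratio $x_2/x_3$ in block $i$, and put

$$\omega_i(u)=\log\big(\rho_i(u)/\rho_i(u^0)\big).$$

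For each block choose a finite set of integers, called *nodes*, that contains $-T$, $0$ and $T$. A *gap* is a closed interval between consecutive nodes. It is *short* if it has length one, and *long* otherwise.

Node $j$ corresponds to the ratio $\rho_i(u^0)e^j$. Writing $\alpha=\alpha_i$, we define a model $\hat\varphi_i$ piecewise.

- On a short gap, $\hat\varphi_i=\varphi_\alpha$.
- On a long gap with end ratios $\varrho$ and $L\varrho$, we set $\hat\varphi_i(\rho)=\varphi_\alpha(\varrho)+\varrho^\alpha\Lambda_{\alpha,L}(\rho/\varrho)$.
- Beyond an extreme node with ratio $\varrho$, we use the same formula with $L=1$.

The identity

$$\varphi_\alpha(\rho)=\varphi_\alpha(\varrho)+\varrho^\alpha\varphi_\alpha(\rho/\varrho) \tag{9}$$

shows that $\hat\varphi_i$ agrees with $\varphi_\alpha$ to third order at every node. Hence $\hat\varphi_i$ is $C^3$ and admissible.

The *model barrier* is $\hat F=F_0+\sum_iF_{\hat\varphi_i}$. It has the same parameter as $F$. Because $0$ is a node, it also has the same gradient at the starting point. The two central paths therefore use the same $h$, $z^0$ and $r^0$.

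**Lemma 7** *Fix $F_0$ and $p$. All model barriers with at most $16p+3$ nodes per block belong to one tame family, whatever the exponents, the nodes and $u^0$.*

*Proof* See Appendix 5.

### 4.3 Locating the central point

Let $u^*$ and $\hat u$ be the central points at time $T$ for $F$ and for $\hat F$. By Lemma 5, each $\omega_i$ changes at rate at most $1/10$ along either path. Thus $\omega_i(u^*)$ and $\omega_i(\hat u)$ lie in $(-T,T)$.

A model may be very inaccurate on its long gaps. Nevertheless, a wrong answer always carries information about the right one.

**Lemma 8** *At least one of the following holds.*

1. *We have $\hat u=u^*$, and the two barriers have the same Hessian at this point.*
2. *For some block $i$, the numbers $\omega_i(\hat u)$ and $\omega_i(u^*)$ lie in the interior of the same long gap.*

*Proof* See Appendix 6.

In the second case we do not know which block is meant. Reweighting deals with this ambiguity. We call the $2T$ intervals $[j,j+1]\subset[-T,T]$, with $j$ an integer, the *cells*.

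### 4.4 Convergence and complexity

---

**Algorithm 2** Reweighted model barriers

**Require:** A barrier of the form (8), $u^0\in\mathcal C^\circ$ and $\epsilon$.

In each block, give every cell weight one.

**Repeat**

- *Model.* In each block, for $l=1,\dots,8p$, select the first cell at which the cumulative weight reaches $l/(8p)$ of the total. Take as nodes $-T$, $0$, $T$ and the endpoints of the selected cells. Form $\hat F$.
- *Path following.* Run Algorithm 1 with $\hat F$, $u^0$ and $T$. Call its output $w$.
- *Stopping.* Take a Newton step for the original barrier from $w$ with target $T$. If $w\in\mathcal C^\circ$ and $\lambda_T(w)\le1/8$, **return** $z^+$.
- *Reweighting.* In each block $i$, double the weights of all cells in the long gaps that meet $[\omega_i(w)-\frac18,\ \omega_i(w)+\frac18]$.

---

**Theorem 2** *Let $\mathcal K$ and $F$ be as in (8), with $F_0$ tame. Algorithm 2 returns an $\epsilon$-solution after at most $1+3p\log(2T)$ rounds and at most*

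$$C\,\big(\log\log(1/\epsilon)\big)^2$$

*Newton steps. The constant $C$ depends only on $F_0$ and $p$. It is independent of $A$, $b$, $c$, $u^0$ and the exponents $\alpha_i$.*

*Proof* See Appendix 6.

**Corollary 1** *Let $\mathcal K\subset\mathbb R^n$ be a product of orthants and of second-order, semidefinite, exponential and one-sided power cones. Use the standard barriers for the first three and $F_{\varphi_\alpha}$ for the last two. For all data with $\operatorname{rank}A=m$, an $\epsilon$-solution can be computed in*

$$\min\Big\{O\big(\sqrt\nu\log(1/\epsilon)\big),\ C(n)\big(\log\log(1/\epsilon)\big)^2\Big\}$$

*Newton steps.*

*Proof* For each $n$ there are finitely many possibilities for $F_0$ and $p$. If $p=0$, apply Theorem 1. Otherwise alternate between the Newton steps of Algorithm 1, applied to $F$, and those of Algorithm 2. Stop when either has produced an $\epsilon$-solution. ∎

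## 5 Implementation

The count of Newton steps hides no expensive computation. We assume exact real arithmetic, with exponentials and logarithms at unit cost.

- Problem (7) has $d$ unknowns. The predicted points follow from $\zeta^k\bmod q$, which repeated squaring computes in $O(d^2\log k)$ operations.
- The weights of a block are piecewise constant, with $O(p\log T)$ pieces. The $2T$ cells are never listed, and each selected cell is found by bisection.
- The function $\Lambda_{\alpha,L}$ comes from a four-point Gauss rule. By partial fractions, the required moments are elementary in $\alpha$ and $L$. The function can then be evaluated from the $4\times4$ Jacobi matrix of the rule.

For fixed $n$, the algorithm of Corollary 1 thus uses $O((\log\log(1/\epsilon))^3)$ operations in total.

We have made no computational experiments. The tolerances $\Gamma^{-k}$ were chosen for the proof and call for extended precision, so no gain at ordinary accuracies is claimed.

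## 6 Conclusions

In fixed dimension, the number of Newton steps for an exponential or power cone program can be made polylogarithmic in the number of digits, uniformly over all data. Two facts are responsible. Tame central paths almost satisfy linear recurrences, except near boundedly many times. The logarithm fails to be tame only through the scale of its argument, and that scale can be found by a search which changes the barrier without enlarging the problem.

We do not know whether the square in Theorem 2 can be removed, or how $C(n)$ must grow. Cones built from the matrix logarithm are not covered, because the piecewise models of Sect. 4.2 are in general not operator concave.

## Appendix 1: Properties of the barrier function

An LHSCB is a $C^3$ function on the interior of a proper cone that tends to infinity at the boundary, has positive definite Hessian, and satisfies

$$|D^3F(x)[a,a,a]|\le2\big(D^2F(x)[a,a]\big)^{3/2},\qquad F(\xi x)=F(x)-\nu\log\xi\quad(\xi>0).$$

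The following facts are standard [16,17]. Let $u\in\mathcal C^\circ$ and $r=\|u'-u\|_u$.

**(B1)** If $r<1$, then $u'\in\mathcal C^\circ$ and $(1-r)\|a\|_u\le\|a\|_{u'}\le\|a\|_u/(1-r)$.

**(B2)** If $r<1$, then $\|g(u')-g(u)-H(u)(u'-u)\|_u^*\le r^2/(1-r)$.

**(B3)** If $u'\in\mathcal C^\circ$, then $(g(u')-g(u))^T(u'-u)\ge r^2/(1+r)$.

**(B4)** We have $H(u)u=-g(u)$ and $\|u\|_u^2=\bar\nu$. If $\|v+g(u)\|_u^*<1$, then $v\in(\mathcal C^*)^\circ$.

**(B5)** Along a $C^1$ curve in $\mathcal C^\circ$, we have $\big|\frac{d}{dt}\log\|a\|_{u(t)}\big|\le\|\dot u(t)\|_{u(t)}$ for every $a\ne0$.

## Appendix 2: The central path and the Newton step

### Nonsingularity

Suppose $R(\delta)=0$ and $\delta_v=-\mu H\delta_u$. By (1), $\delta_u^TH\delta_u=0$, so $\delta_u=\delta_v=0$. Then $A^T\delta_y=0$, and hence $\delta_y=0$. Thus (5) is nonsingular, and so is the Jacobian of (2).

### Proof of Lemma 1

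Uniqueness follows from (1), (B3) and the rank of $A$. The point $z^0$ solves (2) at $\mu=1$, and the implicit function theorem continues the solution locally.

Put $\dot z=\mu z'(\mu)$. Differentiating (2) gives $R(\dot z)=R(z)$ and $\dot v=v-\mu H\dot u$. By (1), $(\dot u-u)^TH\dot u=0$. Therefore $\|\dot u\|_u\le\|u\|_u=\sqrt{\bar\nu}$.

Suppose the path exists on $(\mu',1]$ with $\mu'>0$. By (B5), its local norms are uniformly equivalent. The path therefore has finite length and a limit at $\mu'$, which is interior by (B1). The components $v$ and $y$ converge as well, so the path continues past $\mu'$. ∎

### Proof of Lemma 2

Write $\mu=\mu_t$, $v_t=-\mu g(u_t)$ and $H=H(u)$.

*Part 1.* Let $e=e_t(u)$ and $r=\|u_t-u\|_u\le e/(1-e)$. Put $E=g(u_t)-g(u)-H(u_t-u)$. Then

$$v_t-v^+=\mu\big(H(u^+-u_t)-E\big).$$

By (1) and (B2), $\|u^+-u_t\|_u\le\|E\|_u^*\le r^2/(1-r)$. Consequently

$$\lambda_t(u)\le\frac r{1-r}\le2e,\qquad e_t(u^+)\le\frac{e^2}{(1-e)^2(1-2e)}\le2e^2 .$$

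*Part 2.* Let $\lambda=\lambda_t(u)$ and $\psi=g(u^+)+v^+/\mu$. By (B1) and (B2), $u^+$ is interior and

$$\|\psi\|_{u^+}^*\le\eta:=\frac{\lambda^2}{(1-\lambda)^2}\le\frac1{49}.$$

So $v^+$ is interior by (B4). Equation (1) gives

$$(u^+-u_t)^T\big(g(u^+)-g(u_t)\big)=(u^+-u_t)^T\psi.$$

By (B3), $\|u^+-u_t\|_{u^+}\le\eta/(1-\eta)$. Hence $e_t(u^+)\le\eta/(1-2\eta)\le2\lambda^2$.

Next, $v^+=\mu H(2u-u^+)$, so $\mu(z^+)=\mu(1-\lambda^2/\bar\nu)\in[\mu/2,\mu]$. By (B4), the number $\mu(z^+)$ minimizes $\xi\mapsto\|v^++\xi g(u^+)\|^*_{u^+}$. The minimum is therefore at most $\mu/49\le\mu(z^+)/6$.

*Part 3.* By (3) and the bound on the speed,

$$e_{t+1}(u)\le e^{1/20}/32+(e^{1/20}-1)<1/8.$$

Now apply Part 1. ∎

### Accuracy in the original problem

Let $z^\circ$ solve the homogeneous model with $\tau^\circ=1$, and let $z$ satisfy (4). Both $z^\circ$ and $z-\mu z^0$ lie in the kernel of $R$. Polarizing (1) gives

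$$\kappa\le (u^\circ)^Tv+(v^\circ)^Tu=\mu\Xi,\qquad \Xi:=(u^\circ)^Tv^0+(v^\circ)^Tu^0 .$$

The last condition in (4) implies $\tau\kappa\ge5\mu(z)/6\ge5\mu/12$. Hence $\tau\ge5/(12\Xi)$.

## Appendix 3: Prediction

### Proof of Lemma 3

*A slowly varying dependence.* An instance is a tuple $\iota=(\theta,A,b,c,u^0)$. It is enough to treat one value of $m$. By (2) and Lemma 1, $u(\mu)$ is a definable function of $(\iota,\mu)$.

Any $d+1$ vectors in $\mathbb R^d$ are linearly dependent. We can therefore select a definable map $a(\iota,\mu)\in\mathbb R^{d+1}$ with

$$|a|_1=1,\qquad\sum_{j=0}^da_j(\iota,\mu)\,u(e^{-hj}\mu)=0. \tag{10}$$

Write $a(t)=a(\iota,\mu_t)$. Since $d/dt=-h\mu\,d/d\mu$, the derivatives $\dot a$ and $\ddot a$ are definable as functions of $(\iota,\mu)$ wherever they exist.

Let $B$ consist of $0$ and of all $t>0$ that have no neighborhood on which $a$ is $C^2$ and every $\dot a_j$ and $\ddot a_j$ has constant sign, possibly zero. Expressed in $\mu$, these are finite sets forming a definable family. So $|B|$ is bounded independently of $\iota$.

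On each component of the complement of $B$, both $a_j$ and $|\dot a_j|$ are monotone. If $\operatorname{dist}(t,B)=D>0$, then $|\dot a_j|\ge|\dot a_j(t)|$ on one of the intervals $(t-D,t)$ and $(t,t+D)$. As $|a_j|\le1$, this gives $|\dot a_j(t)|\le2/D$. Consequently

$$\Omega(\xi)=\sup\Big(\{1\}\cup\big\{e^{h\operatorname{dist}(t,B)}:\ \iota\text{ an instance},\ t\notin B,\ |\dot a(t)|_1>\xi\big\}\Big)$$

is finite for every $\xi>0$.

The function $\Omega$ is nonincreasing. It is also definable, because

$$e^{h\operatorname{dist}(t,B)}=\min_{t'\in B}\max\{\mu_t/\mu_{t'},\ \mu_{t'}/\mu_t\}.$$

Polynomial boundedness gives $M_1$ with $\Omega(\xi)\le\xi^{-M_1}$ on $(0,1/2]$. For such $\xi$ and every instance,

$$\operatorname{dist}(t,B)>(M_1/h)\log(1/\xi)\ \Longrightarrow\ |\dot a(t)|_1\le\xi. \tag{11}$$

*Freezing the coefficients.* Let $\ell\ge d$ be an integer, and suppose $\operatorname{dist}(t,B)>2\ell(1+M_1/h)$. Apply (11) with $\xi=2^{-2\ell}$ on $[t,t+2\ell]$. This gives

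$$|a(t+i)-a(t)|_1\le2\ell\,2^{-2\ell}\le2^{-\ell}\qquad(0\le i\le2\ell).$$

Let $a$ now denote the fixed polynomial with coefficients $a(t)$. By (3) and (B4), $\|u_{t+i}\|_t\le\sqrt{\bar\nu}\,2^i$ for all $i\ge0$. Together with (10), this yields

$$\|(a(S)u)_{t+i}\|_t\le\sqrt{\bar\nu}\,2^{d+i}\cdot\begin{cases}2^{-\ell},&0\le i\le2\ell,\\ 1,&i>2\ell.\end{cases} \tag{12}$$

*Removing the large roots.* The leading coefficient of $a$ may be tiny. Factor $a=a_*\pi_0\pi_1$, where

- $a_*$ is a scalar;
- $\pi_0$ is monic and contains the roots of modulus at most 8;
- $\pi_1(\zeta)=\prod_l(1-\zeta/\zeta_l)$ contains the other roots.

Both polynomial factors are real, and $|\pi_0|_1\le|\pi_0|_1|\pi_1|_1\le9^d$. Since $|a|_1=1$, we have $|a_*|\ge9^{-d}$.

Expand $1/\pi_1(\zeta)=\sum_j\gamma_j\zeta^j$. Then $\sum_j|\gamma_j|4^j\le\prod_l(1-4/|\zeta_l|)^{-1}\le2^d$. On sequences with norm $\sup_i2^{-i}\|u_{t+i}\|_t$, the shift has norm at most 2. Hence

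$$\pi_0(S)u=a_*^{-1}\sum_j\gamma_jS^ja(S)u .$$

For $0\le i\le\ell$, split this sum at $j=\ell$ and use (12):

$$\|(\pi_0(S)u)_{t+i}\|_t\le9^d\sqrt{\bar\nu}\,2^{d+i}\Big(2^{-\ell}\sum_{j\le\ell}|\gamma_j|2^j+\sum_{j>\ell}|\gamma_j|2^j\Big)\le36^d\sqrt{\bar\nu}\,2^{i-\ell}.$$

Let $\pi(\zeta)=\zeta^{d-\deg\pi_0}\pi_0(\zeta)$. Its residual at $t+i$ is at most $72^d\sqrt{\bar\nu}\,2^{i-\ell}$ for $0\le i\le\ell-d$. Taking $\ell=M_2k$, with an integer $M_2$ that is large in terms of $d$ and $\nu$, gives (6). Finally choose $M$ larger than both $2M_2(1+M_1/h)$ and the bound on $|B|$. ∎

### Proof of Lemma 4

Put $\delta=\Gamma^{-4k}$ and $P=9^d$, and note that $30dP\le\Gamma$. By (3), $\|w_i-u_{t+i}\|_t\le\delta$ for $i<2d$. By (B1), the norms $\|\cdot\|_{w_0}$ and $\|\cdot\|_t$ agree within a factor 2.

For $i<d$ we have $\|(\pi(S)w)_i\|_{w_0}\le4P\delta$. The value of (7) at $\pi$ is therefore at most $17dP^2\delta^2$. The same bound holds at the minimizer $q$, so

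$$|q|_1\le6dP\le\Gamma/2,\qquad\|(q(S)w)_i\|_t\le9dP\delta\quad(i<d).$$

Let $r_i=(q(S)u)_{t+i}$. It follows that $\|r_i\|_t\le15dP\delta\le\Gamma\delta$ for $i<d$.

Polynomials in $S$ commute, so $\pi(S)r=q(S)\pi(S)u$. By (6),

$$\|(\pi(S)r)_i\|_t\le\Gamma\delta/2\qquad(i+d\le2k).$$

Since $\pi$ is monic and $|\pi|_1\le\Gamma/2$, induction gives $\|r_i\|_t\le\Gamma^{i+1}\delta$ for all $i\le2k$.

The errors $\Delta_i=\hat w_i-u_{t+i}$ satisfy $q(S)\Delta=-r$, and $\|\Delta_i\|_t\le\delta$ for $i<d$. A second induction, using $|q|_1\le\Gamma/2$, gives $\|\Delta_i\|_t\le\Gamma^{i+1}\delta$ for $i\le2k$.

Since $k\geq d^2\geq2d$, every index tested at level $k$ is less than $2k$. For these indices (3) yields

$$e_{t+i}(\hat w_i)\le e^{k/10}\Gamma^{-2k}\le\Gamma^{-k}/2.$$

Lemma 2(1) completes the proof. ∎

## Appendix 4: Complexity of Algorithm 1

### Correctness

Before every prediction we have

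$$e_{t+i}(w_i)\le\Gamma^{-10k}\qquad(i<2d). \tag{13}$$

Indeed, a Walk keeps the error at most $1/32$ by Lemma 2(3). By Lemma 2(1), each refinement step replaces twice the error by at most its square. The refinements therefore reach $2^{-80d^3}=\Gamma^{-10d^2}$.

If level $k'$ passes, then by Lemma 2(2) twice the error is at most $4\Gamma^{-2k'}\le\Gamma^{-3k'/2}$ after one Newton step. After three more it is at most $\Gamma^{-12k'}$. This proves (13). It also shows that the returned point satisfies $e_T(w)\le1/32$.

### The general bound

Let $I$ be the number of iterations of the main loop. An iteration that changes the level from $k$ to $k_+$ examines at most $2+\log_2(k/k_+)$ levels, where $k_+=d^2$ for a Walk. The logarithms telescope, so at most $2I$ levels are examined in total.

A trial or a correction costs $O(d)$ Newton steps, and a Walk costs $O(d^2)$. The total is $O(d^2(I+1))$. If the first Walk reaches $T$, the cost is just $T$. Otherwise $T>d^2$. Every iteration but the last advances $t$ by at least $d^2$, so the total is again $O(T)$.

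### The tame bound

Let $B'=B\cup\{T\}$, with $B$ and $M$ from Lemma 3. Every trial has $k'\le2k$, so (13) supplies the hypothesis of Lemma 4. Thus

$$\text{level }k'\text{ fails or is omitted at time }t\ \Longrightarrow\ \operatorname{dist}(t,B')<Mk'. \tag{14}$$

Fix a level $K$. We count the iterations, other than the last, with $k_+=K$. Each of them advances $t$ by $K$.

First suppose $K\le k$. Then level $2K$ failed or was omitted, so the iteration starts within $2MK$ of $B'$. There are at most $|B'|(4M+1)$ such iterations.

Now suppose $K=2k$, and call this a rise to $K$. Between two successive rises to $K$, some iteration lowers the level from at least $K$ to below $K$. By (14), it starts within $MK$ of $B'$. Choose one such iteration between each pair of successive rises. The chosen iterations start at least $K$ apart. Hence there are at most $1+|B'|(2M+1)$ rises to $K$.

At most $1+\log_2T$ levels occur. Therefore $I=O(M^2\log(2T))$, which proves Theorem 1. ∎

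## Appendix 5: Model barriers

### Proof of Lemma 5

Put $\sigma(x)=x_3\varphi(x_2/x_3)-x_1$. This function is concave and homogeneous. It is bounded above by the linear function $\varphi(1)x_3+\varphi'(1)(x_2-x_3)-x_1$. Hence $\mathcal K_\varphi$ lies in a simplicial cone and is proper, and $F_\varphi$ tends to infinity at its boundary. Logarithmic homogeneity is immediate.

Differentiate in a direction $a$. Put $\delta_j=a_j/x_j$ for $j=2,3$, $\rho=x_2/x_3$ and $\chi=-\rho\varphi'''(\rho)/\varphi''(\rho)\in[0,3]$. Then

$$\sigma''=\varphi''(\rho)\frac{(a_2x_3-a_3x_2)^2}{x_3^3},\qquad\sigma'''=-\sigma''\big(\chi\delta_2+(3-\chi)\delta_3\big).$$

Define $P=|\sigma'|/\sigma$, $Q^2=-\sigma''/\sigma$ and $r=(\delta_2^2+\delta_3^2)^{1/2}$. We obtain

$$F_\varphi''=P^2+Q^2+r^2,\qquad|F_\varphi'''|\le2P^3+3PQ^2+3Q^2r+2r^3 .$$

The first formula gives positive definiteness and the stated lower bound. If we normalize so that $F_\varphi''=1$, the bound on $|F_\varphi'''|$ equals $(P+r)\big(3-(P+r)^2\big)$, which is at most 2. ∎

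### Proof of Lemma 6

Let $m_\alpha$ be the probability measure on $(0,1)$ with density proportional to $\beta^{-\alpha}(1-\beta)^\alpha$. Euler's integral for the hypergeometric function gives

$$\varphi_\alpha(\rho)=(\rho-1)\,{}_2F_1(1,1-\alpha;2;1-\rho)=\int_0^1f_\beta(\rho)\,dm_\alpha(\beta).$$

With $D_\rho(\beta)=1+\beta(\rho-1)$, we have

$$f_\beta'=D_\rho^{-2},\qquad f_\beta''=-2\beta D_\rho^{-3},\qquad f_\beta'''=6\beta^2D_\rho^{-4}.$$

Since $0<\beta\rho/D_\rho<1$, each $f_\beta$ is admissible. So is every positive combination of them.

Let $\beta_l\in(0,1)$ and $\gamma_l>0$ be the nodes and weights of the four-point Gauss rule for the measure $D_L^{-4}\,dm_\alpha$. This rule is exact for polynomials of degree at most 7. Set

$$\Lambda_{\alpha,L}=\sum_{l=1}^4\gamma_lD_L(\beta_l)^4f_{\beta_l}.$$

For $0\le j\le3$ and $\rho\in\{1,L\}$, the function $\beta\mapsto D_L(\beta)^4f_\beta^{(j)}(\rho)$ is a polynomial of degree at most 6. The required values and derivatives therefore agree. ∎

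### Proof of Lemma 7

By (9), each of the at most $16p+4$ pieces of a model has the form $c_1+c_2\psi(\rho/\varrho)$. Here $\psi$ is either a combination of four functions $f_\beta$, or the restriction of $\varphi_\alpha$ to $[1,e]$. The map $(\alpha,\rho)\mapsto\varphi_\alpha(\rho)$ is analytic near $[0,1]\times[1,e]$, so this restriction is definable jointly in $\alpha$ and $\rho$.

Regard $\alpha$, the breakpoints, the numbers $c_1,c_2,\varrho$, and the nodes and coefficients of the combinations as independent real parameters. In particular, we do not impose the transcendental relations that hold among them in an actual model. This gives a definable family of piecewise functions.

Being $C^3$ and admissible is a first-order condition on the parameters, so it selects a definable subfamily. This subfamily contains every model. Its members give LHSCBs by Lemma 5, and $\nabla F_\varphi$ is rational in $x$, $\varphi(x_2/x_3)$ and $\varphi'(x_2/x_3)$. Adding $p$ such barriers to $F_0$ gives the required tame family. ∎

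## Appendix 6: Complexity of Algorithm 2

### Proof of Lemma 8

Let $\hat g$ be the gradient of $\hat F(x)-\log\tau$. Both central points have residual $\mu_Tr^0$. By (1),

$$(\hat u-u^*)^T\big(\hat g(\hat u)-g(u^*)\big)=0. \tag{15}$$

Assume the second alternative fails. We show that each block contributes a nonnegative term to (15), and that this term vanishes only if $\hat u$ and $u^*$ agree in that block. For the block $\mathcal K_0\times\mathbb R_+$ this follows from (B3), because the two barriers coincide there.

For block $i$, define a function $\tilde\varphi$ as follows.

- If $\omega_i(\hat u)$ is not interior to a long gap, let $\tilde\varphi=\varphi_{\alpha_i}$.
- If it is interior to a long gap $J$, let $\tilde\varphi=\hat\varphi_i$ on the ratios corresponding to $J$, and $\tilde\varphi=\varphi_{\alpha_i}$ elsewhere.

The pieces match to third order, so $\tilde\varphi$ is admissible. It agrees to third order with $\hat\varphi_i$ at $\rho_i(\hat u)$. It also agrees to third order with $\varphi_{\alpha_i}$ at $\rho_i(u^*)$, because in the second case $\omega_i(u^*)$ is not interior to $J$.

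Thus the $i$th blocks of $\hat u$ and $u^*$ both lie in the interior of $\mathcal K_{\tilde\varphi}$. The corresponding blocks of $\hat g(\hat u)$ and $g(u^*)$ are gradients of the single barrier $F_{\tilde\varphi}$. The claim follows from Lemma 5 and (B3).

Equation (15) now forces $\hat u=u^*$. Since the second alternative fails, no $\omega_i(u^*)$ is interior to a long gap. Every $\hat\varphi_i$ therefore agrees with $\varphi_{\alpha_i}$ to third order at $\rho_i(u^*)$, and the Hessians agree. ∎

### Proof of Theorem 2

A returned point is an $\epsilon$-solution by Lemma 2(2). It remains to bound the work.

By Theorem 1, the point $w$ is within $1/32$ of $\hat u$ in the local norm of the model at $\hat u$. If the first alternative of Lemma 8 holds, then $e_T(w)\le1/32$ for the original barrier as well. The stopping test then succeeds by Lemma 2(1). So the second alternative holds in every unsuccessful round.

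For each block fix a cell $J_i^*$ containing $\omega_i(u^*)$. These cells do not depend on the round. Let $W_i^*$ be the weight of $J_i^*$, let $W_i$ be the total weight of block $i$, and set

$$\Pi=\prod_{i=1}^p\frac{W_i^*}{W_i}.$$

Initially $\Pi=(2T)^{-p}$, and $\Pi\le1$ at all times. Consider an unsuccessful round.

*At least one numerator doubles.* Lemma 5 gives

$$|\omega_i(w)-\omega_i(\hat u)|\le\log(33/31)<1/8.$$

The long gap supplied by Lemma 8 is therefore among those reweighted in its block. It contains $J_i^*$, because its endpoints are integers and $\omega_i(u^*)$ lies in its interior. No numerator decreases.

*The denominators grow slowly.* A long gap contains no selected cell, so its weight is at most $W_i/(8p)$. An interval of length $1/4$ meets at most two gaps. Hence $W_i$ grows by a factor of at most $1+1/(4p)$.

It follows that $\Pi$ is multiplied by at least

$$2\Big(1+\frac1{4p}\Big)^{-p}\ge2e^{-1/4}>\frac32 .$$

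The number of unsuccessful rounds is thus at most $p\log(2T)/\log(3/2)\le3p\log(2T)$.

Every model has at most $16p+3$ nodes per block. By Lemma 7 and Theorem 1, a round costs at most $C_1\log(2T)+1$ Newton steps, where $C_1$ depends only on $F_0$ and $p$. Since $T=\lceil20\sqrt{\bar\nu}\log(1/\epsilon)\rceil$ and $\log\log(1/\epsilon)\ge1$, the total is at most $C(\log\log(1/\epsilon))^2$. ∎
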